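\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{fullpage}

\begin{document}

\title{A Constant Factor Approximation for Bidirectional Wireless Scheduling with Power Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the scheduling of bidirectional links in the SINR model, where the scheduler also chooses the powers and these have no upper limit. For every fixed path loss exponent $\alpha\ge1$ we give a deterministic polynomial-time constant factor approximation in arbitrary metric spaces. Each link may have its own SINR threshold, common to its two directions. The two nodes of a link may be required to use equal powers, as in the earlier $O(\log n)$-approximations based on the mean power assignment. They may also be allowed to use different powers, which can shorten the optimal schedule of $n$ links by a factor of $n$. Under the same assumptions, the optimal schedule length is within a constant factor of the fractional optimum, and weighted capacity has a constant factor approximation.
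\end{abstract}

\section{Introduction}

Wireless transmissions that share a channel disturb each other, so a set of communication requests has to be spread over several time slots. In the \emph{SINR model} a transmission succeeds when its signal is strong enough compared with the sum of all other signals at the receiver. The problem of \emph{scheduling with power control (PC-scheduling)} asks for powers and a partition of $n$ given links into as few successful slots as possible.

Communication on a link often goes both ways. In the \emph{bidirectional model} each of the two nodes is therefore both a source and a victim of interference. Work on this model usually gives the two nodes the same power. We call such a link \emph{tied}, and we call a link \emph{free} if its nodes may use different powers.

For tied links the \emph{mean power assignment}, which gives a link of length $l$ the power $l^{\alpha/2}$, loses a factor $O(\log n)$. This leaves two questions. Can another choice of powers remove the logarithm? And what can be achieved against an optimum that does not have to tie the links? We show that a constant factor is achievable in both cases.

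\textit{Related Work.}
Worst-case analysis in the SINR model began with~\cite{mw}. Bidirectional PC-scheduling with tied links was studied in~\cite{oblivious}, where the mean power was shown to give a polylogarithmic factor. The factor was reduced to $O(\log n)$ for fading metrics, that is, for doubling dimension less than $\alpha$~\cite{halldorsson,tonoyan}, and for arbitrary metrics~\cite{hallmit}. The last paper also shows that the logarithm is necessary for the mean power, and it gives a constant factor for unweighted \emph{capacity}, the problem of filling a single slot with as many links as possible.

In the directed model, capacity with power control has a constant factor approximation~\cite{kesselheim,flexible}, which gives $O(\log n)$ for scheduling. In fading metrics, conflict graphs give the factor $O(\log^*\Lambda)$~\cite{graphs}, where $\Lambda$ is the ratio of the longest link length to the shortest. They give doubly logarithmic factors with length-based powers~\cite{price} and with link-dependent thresholds~\cite{sketches}. This approach cannot give a constant factor and does not extend to general metrics~\cite{graphs}.

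The dependence of the bidirectional results on equal powers is pointed out in~\cite{kesselheim}, and two-way links also occur in the study of connectivity~\cite{connectivity}. We know of no earlier constant factor for bidirectional PC-scheduling. For arbitrary sets of free links we know of no earlier nontrivial factor in terms of $n$.

\textit{About This Paper.}
The starting point is the $O(\log n)$-approximation of~\cite{tonoyan}. We replace its factor by a constant that depends only on $\alpha$ (Theorem~\ref{T:main}). The metric is arbitrary, each link may be tied or free, and each link has an arbitrary positive threshold, the same in both directions. As in~\cite{tonoyan}, the powers are not bounded from above. The guarantee holds even against fractional schedules, and it extends to weighted capacity (Theorem~\ref{T:capacity}).

The proof has three parts. First, we describe the asymmetry of each link by one number, and call the collection of these numbers a \emph{balance}. Up to constant factors, a set is feasible exactly when, for some balance, a certain symmetric matrix has bounded norm. Second, for a fixed balance we use two linear programs to find either a short schedule or weights on the nodes that rule one out. Third, we use these weights to correct the balance. The process starts from the mean power assignment and needs polynomially many corrections. Ideas taken from elsewhere are credited where they are used.

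\section{Problem Formulation and Preliminaries}

\subsection{SINR Constraint and Scheduling Problem}

Let $L=\{1,\dots,n\}$ be the set of links. Link $v$ has two nodes $s_v,r_v$ in a metric space with distance $d$, a length $l_v=d(s_v,r_v)>0$ and a threshold $\beta_v>0$. It is marked as tied or free. For $S\subseteq L$ let $V(S)$ be the set of the $2|S|$ nodes of $S$, and let $V=V(L)$. Nodes of different links are different elements of $V$, even if they lie at the same point. The other node of the link of $x$ is its \emph{partner} $\bar x$, and $l_x,\beta_x$ denote the length and the threshold of that link.

A \emph{power assignment} gives each node $x$ a power $P_x>0$, with $P_x=P_{\bar x}$ on tied links. The path loss exponent $\alpha\ge1$ is fixed. For nodes $x,y$ of different links, the \emph{affectance} of $x$ by $y$ is
\[
a(y,x)=\beta_x\cdot\frac{P_y/d(x,y)^\alpha}{P_{\bar x}/l_x^\alpha}.
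\]
It is infinite if $d(x,y)=0$. For nodes of the same link we put $a(y,x)=0$. A set $S$ is \emph{feasible} if some power assignment satisfies
\begin{equation}\label{E:sinr}
a_S(x):=\sum_{y\in V(S)}a(y,x)\le1\qquad\text{for all }x\in V(S).
\end{equation}
Section~\ref{S:noise} shows that ambient noise, and the slightly different form of the constraint used in~\cite{tonoyan}, change only the constants.

A \emph{schedule} is a partition of $L$ into feasible sets, called \emph{slots}, together with their powers. The minimum number of slots is $OPT$. A \emph{fractional schedule} gives the feasible sets nonnegative durations so that each link is active for total time at least $1$. Its minimum total duration is $OPT_f$, and $1\le OPT_f\le OPT$.

Constants in $O(\cdot)$ depend only on $\alpha$, and logarithms are to base $2$. Running times are polynomial in the length of the input. As usual, we disregard the rounding of the real powers that occur as coefficients. We put
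\[
\Gamma=2n\cdot\max\bigl(\{1\}\cup\{\beta_xl_x^\alpha/d(x,y)^\alpha: x,y\in V,\ d(x,y)>0\}\bigr).
\]
Then $\log\Gamma$ is polynomial in the length of the input.

For a matrix $M$ we write $\|M\|$ for its Euclidean operator norm and $M[X]$ for its principal submatrix on $X$. Inequalities between vectors or matrices are entrywise. We use two standard facts about nonnegative matrices. The norm is monotone in the entries. If $M$ is symmetric and $Mp\le cp$ for a positive vector $p$, then $\|M\|\le c$.

\subsection{Splitting Weighted Digraphs}

The following lemma generalizes the signal strengthening of~\cite{hallwat}. The existence of such a partition, with a better constant, is due to Bang-Jensen and Halld\'orsson~\cite{bjh}. We give a variant of their weighting argument that runs in polynomial time.

\begin{lemma}\label{L:split}
Let $M$ be a nonnegative $k\times k$ matrix with zero diagonal and row sums at most $\Delta$, where $\Delta\ge1$. In time polynomial in $\Delta$ and the size of $M$, the indices can be split into $\lceil6\Delta\rceil$ classes so that $\sum_{w\in S}M_{vw}<1$ for each class $S$ and each $v\in S$.
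\end{lemma}
\begin{proof}
Let $q=(I-M^T/(2\Delta))^{-1}\mathbf 1=\sum_{j\ge0}(M^T/(2\Delta))^j\mathbf 1$. Then $q_v\ge1$, $\sum_vq_v\le2k$ and $\sum_wq_wM_{wv}\le2\Delta q_v$. Give the pair $\{v,w\}$ the weight $q_vM_{vw}+q_wM_{wv}$. The pairs containing $v$ weigh at most $3\Delta q_v$ in total, and all pairs weigh at most $2k\Delta$.

Start with any partition. If $v$ violates the claim, then its pairs inside its own class weigh at least $q_v$. Its pairs with some class weigh at most $q_v/2$, and we move $v$ there. The total weight inside the classes drops by at least $1/2$, so there are at most $4k\Delta$ moves.
\qed
\end{proof}

\subsection{Balances}

A \emph{balance} assigns a number $m_x>0$ to each node so that
\[
m_xm_{\bar x}=\beta_xl_x^\alpha,\qquad\text{and}\qquad m_x=m_{\bar x}\ \text{ on tied links.}
\]
The \emph{mean balance} is $m^0_x=\sqrt{\beta_x}\,l_x^{\alpha/2}$. It is the only balance if all links are tied. The \emph{radius} of $x$ is $\rho_x=m_x^{2/\alpha}$. The \emph{matrix of the balance} is the symmetric matrix $A$ with
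\[
A_{xy}=\frac{m_xm_y}{d(x,y)^\alpha}
\]
for nodes of different links, and $A_{xy}=0$ for nodes of the same link. A matrix with an infinite entry has infinite norm.

The next two lemmas are a symmetric form of the classical spectral criterion for power control~\cite{zander}.

\begin{lemma}\label{L:necessary}
Every feasible set $S$ has a balance $m^*$ on $V(S)$ whose matrix $A^*$ satisfies $\|A^*\|\le2$, and such that $|\log(m^*_x/m^0_x)|\le n\log\Gamma$ for all $x\in V(S)$.
\end{lemma}
\begin{proof}
Take powers satisfying (\ref{E:sinr}) and sort their distinct values. Whenever two consecutive values have ratio more than $\Gamma$, divide all values above this gap by a common factor so that the ratio becomes $\Gamma$. Equal powers remain equal. A ratio $P_y/P_{\bar x}$ that has increased is now at most $1/\Gamma$, so an affectance that has increased is now at most $1/(2n)$. Hence $a_S(x)\le2$ for all $x$, and any two powers differ by a factor of at most $\Gamma^{2n}$.

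Put $m^*_x=m^0_x\sqrt{P_x/P_{\bar x}}$. This is a balance within the required range, and $(A^*_{xy})^2=a(y,x)a(x,y)$. So for every vector $f$,
\[
|f^TA^*f|\le\sum_{x,y}\frac{a(y,x)f_x^2+a(x,y)f_y^2}2=\sum_xa_S(x)f_x^2\le2\|f\|^2 .
\]
As $A^*$ is symmetric, $\|A^*\|\le2$.
\qed
\end{proof}

\begin{lemma}\label{L:sufficient}
Suppose that the matrix of a given balance satisfies $\|A[V(S)]\|\le c$, where $c>0$ is a constant. Then one can compute powers with $a_S(x)\le4c$ for all $x\in V(S)$. One can also split $S$ into $O(c+1)$ feasible sets $S'$, each satisfying
\begin{equation}\label{E:margin}
a_{S'}(s_v)+a_{S'}(r_v)<1/2\qquad\text{for all }v\in S'.
\end{equation}
\end{lemma}
\begin{proof}
Restrict $A$ to $V(S)$. Let $J$ be block diagonal, with the block $\bigl(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\bigr)$ for each free link and $\bigl(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\bigr)$ for each tied link. Since $\|JA\|\le2c$, the system $p=\mathbf 1+JAp/(4c)$ has the unique solution $p=\sum_{j\ge0}(JA/(4c))^j\mathbf 1$, which is positive. It satisfies $p_x=p_{\bar x}$ on tied links, and $(Ap)_x\le(JAp)_{\bar x}\le4cp_{\bar x}$ for all $x$. So $P_x=m_xp_x$ is a power assignment, and
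\[
a_S(x)=\sum_{y\ne x,\bar x}\frac{m_xm_{\bar x}\cdot m_yp_y}{m_{\bar x}p_{\bar x}\,d(x,y)^\alpha}=\frac{(Ap)_x}{p_{\bar x}}\le4c .
\]
Now apply Lemma~\ref{L:split} to $M_{vw}=2\sum_{x\in\{s_v,r_v\}}\sum_{y\in\{s_w,r_w\}}a(y,x)$, whose row sums are at most $16c$.
\qed
\end{proof}

\section{How Much Can Unequal Powers Help?}

An algorithm that gives both nodes of each link the same power cannot approximate the problem with free links. The example uses doubly exponential lengths, like the lower bounds for length-based powers in~\cite{oblivious,halldorsson}.

\begin{theorem}\label{T:gap}
For every $n$ there are $n$ links on the line, with thresholds $1$, that need $n$ slots when they are tied and one slot when they are free.
\end{theorem}
\begin{proof}
Let $D_1=(16n)^8$ and $D_{i+1}=D_i^4$. Place $s_i$ at $-D_i$ and $r_i$ at $D_i^2-D_i$, so that $l_i=D_i^2$. Let $j<i$. Then $d(s_i,s_j)<D_i$, so for tied links
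\[
a(s_i,s_j)\,a(s_j,s_i)=\bigl(l_il_j/d(s_i,s_j)^2\bigr)^\alpha>1 .
\]
Thus no two links share a slot.

For free links take the balance with radii $\rho_{s_i}=D_i$ and $\rho_{r_i}=D_i^3$. A node $y$ of a link $j<i$ has $\rho_y\le D_i^{3/4}$ and lies within $D_i^{1/2}$ of the origin. Hence $d(s_i,y)\ge D_i/2$ and $d(r_i,y)\ge D_i^2/2$. For both nodes $x$ of link $i$ this gives $A_{xy}\le(4D_i^{-1/4})^{\alpha/2}\le1/(8n)$. So $\|A\|\le1/4$, and $L$ is feasible by Lemma~\ref{L:sufficient}.
\qed
\end{proof}

\section{Scheduling with a Fixed Balance}\label{S:fixed}

In this section we fix a balance $m$ with matrix $A$, and an integer $K\ge1$. A set $F\subseteq V$ is \emph{light} if $\|A[F]\|\le8$. It may contain one node of a link without the other. An \emph{obstruction} is a probability vector $\omega$ on $V$ with $\omega(F)\le1/K$ for every light set $F$. Our goal is to find either a schedule with $O(K)$ slots or an obstruction. We use the parameters
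\[
T=40\cdot4^\alpha K,\qquad T'=4^\alpha T,\qquad\kappa=\lceil390\cdot4^\alpha\rceil .
\]

Order the nodes by radius, breaking ties arbitrarily, and write $y\prec x$ if $y$ comes first. The set of nodes \emph{near} $x$ is
\[
Q_x=\{y\in V:\ y\prec x,\ y\ne\bar x,\ d(x,y)\le\rho_x\}.
\]
Two nodes of different links are \emph{distant} if neither is near the other. We treat the two kinds of pairs separately.

\subsection{Distant Pairs}

For all $x,y\in V$, including $y=x$ and $y=\bar x$, put
\[
\delta(x,y)=d(x,y)+\rho_x+\rho_y,\qquad B_{xy}=\frac{m_xm_y}{\delta(x,y)^\alpha}.
\]
The function $\delta$ is symmetric and satisfies the triangle inequality. For distant nodes $\delta(x,y)\le3d(x,y)$, so
\begin{equation}\label{E:distant}
A_{xy}\le3^\alpha B_{xy}.
\end{equation}
All entries of $B$ are at most $1$, and $B_{xy}\le A_{xy}$ for nodes of different links. Hence $\|B[F]\|\le8+2=10$ for every light set $F$.

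In a general metric $B$ need not be positive semidefinite. The next lemma replaces the Cauchy--Schwarz inequality. Its counting of close pairs is in the spirit of~\cite{alonyuster}.

\begin{lemma}\label{L:cs}
For nonnegative vectors $f,g$ we have $f^TBg\le2^\alpha(f^TBf+g^TBg)$.
\end{lemma}
\begin{proof}
Regard $\varphi_x=m_xf_x$ and $\gamma_x=m_xg_x$ as measures on $V$. For $t>0$ let $U_t(x)=\{y:\delta(x,y)\le t\}$ and $E_t(\varphi,\gamma)=\sum_x\varphi_x\gamma(U_t(x))$. We claim that
\begin{equation}\label{E:pairs}
E_t(\varphi,\gamma)\le E_{2t}(\varphi,\varphi)+E_{2t}(\gamma,\gamma).
\end{equation}
Let $X=\{x:\gamma(U_t(x))>\varphi(U_{2t}(x))\}$. The nodes $x\notin X$ contribute at most $E_{2t}(\varphi,\varphi)$ to the left side. The nodes of $X$ contribute $\sum_y\gamma_y\varphi(X\cap U_t(y))$. If $X\cap U_t(y)$ contains a node $x$, then the triangle inequality gives
\[
\varphi(X\cap U_t(y))\le\varphi(U_{2t}(x))<\gamma(U_t(x))\le\gamma(U_{2t}(y)).
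\]
So $X$ contributes at most $E_{2t}(\gamma,\gamma)$, which proves (\ref{E:pairs}). Multiplying (\ref{E:pairs}) by $\alpha t^{-\alpha-1}$ and integrating over $t>0$ gives the lemma.
\qed
\end{proof}

\begin{lemma}\label{L:far}
In polynomial time one can find either an obstruction or a vector $p\ge\mathbf 1$ with $Bp\le Tp$.
\end{lemma}
\begin{proof}
Suppose that the linear system $p\ge\mathbf 1$, $Bp\le Tp$ has no solution. By Farkas' lemma we can find a nonzero $f\ge0$ with $Bf\ge Tf$. Put $\omega_x=(Bf)_x^2/\|Bf\|^2$.

Let $F$ be light, and let $g$ equal $Bf$ on $F$ and $0$ elsewhere. Apply Lemma~\ref{L:cs} to $\sqrt t\,f$ and $g/\sqrt t$ with $t=20\cdot2^\alpha$. Since $\|B[F]\|\le10$,
\[
\|g\|^2=f^TBg\le2^\alpha\bigl(t\,f^TBf+10\|g\|^2/t\bigr)=20\cdot4^\alpha f^TBf+\|g\|^2/2 .
\]
Also $f^TBf\le\|Bf\|^2/T$, because $f\le Bf/T$. Therefore $\omega(F)=\|g\|^2/\|Bf\|^2\le40\cdot4^\alpha/T=1/K$.
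\qed
\end{proof}

\subsection{Near Pairs}

In this subsection we assume that Lemma~\ref{L:far} has returned a vector $p$, so that $\|B\|\le T$. Define the \emph{mass} of a set of nodes by $\mu(X)=\sum_{y\in X}m_y^2$. Any $y,y'\in Q_x$ satisfy $\delta(y,y')\le4\rho_x$. The vector $f$ that equals $m$ on $Q_x$ and $0$ elsewhere therefore satisfies $\mu(Q_x)^2/(4^\alpha m_x^2)\le f^TBf\le T\mu(Q_x)$. Hence
\begin{equation}\label{E:mass}
\mu(Q_x)\le T'm_x^2\qquad\text{for all }x\in V.
\end{equation}

A node $x$ may suffer arbitrarily much from the nodes near it. We will let $x$ ban some of them from its slot, and we need each node to be banned only a few times. We first show how to do this when the banning nodes are compatible with each other. Call $F\subseteq V$ \emph{sparse} if it contains no two partners and $\sum_{u\in F}A_{xu}^2\le4^{-\alpha}$ for all $x\in F$. The proof uses the greedy selection of the Vitali covering lemma.

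\begin{lemma}\label{L:bans}
For every sparse set $F$ there are sets $Y_x\subseteq Q_x$, $x\in F$, such that each node of $V$ lies in at most two of them, and $\sum_{y\in Q_x\setminus Y_x}A_{xy}^2\le T'$ for all $x\in F$.
\end{lemma}
\begin{proof}
For $x\in F$ and $t\ge0$ let
\[
Q_x(t)=\{y\in Q_x:d(x,y)\le t\},\qquad\sigma_x(t)=\mu(\{u\in F\setminus\{x\}:d(x,u)\le2t\}).
\]
Fix a nonempty set $W\subseteq V$. Call $t$ \emph{overloaded} for $x$ if $\mu(W\cap Q_x(t))>T'\sigma_x(t)$. Let $W_x$ be the union of the sets $W\cap Q_x(t)$ over all overloaded $t$. These sets are finite and nested, so a nonempty $W_x$ equals $W\cap Q_x(t_x)$ for some overloaded $t_x$. We claim that
\begin{equation}\label{E:vitali}
\sum_{x\in F}\mu(W_x)\le2\mu(W).
\end{equation}

Suppose that $u,x\in F$, $u\prec x$ and $W_u\cap W_x\ne\emptyset$. A common node shows that $d(x,u)\le t_x+\rho_u$. Sparsity gives $A_{xu}\le2^{-\alpha}$, that is, $d(x,u)\ge2\sqrt{\rho_x\rho_u}\ge2\rho_u$. Together these give $d(x,u)\le2t_x$, so $u$ is counted in $\sigma_x(t_x)$. By (\ref{E:mass}), for every $x$ with $W_x\neq\emptyset$,
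\[
\sum_{u\in F:\ u\prec x,\ W_u\cap W_x\ne\emptyset}\mu(W_u)\le T'\sigma_x(t_x)<\mu(W_x).
\]
Go through the nonempty sets $W_x$ in decreasing order of $x$, and select each one that is disjoint from those already selected. The selected sets have total mass at most $\mu(W)$. Every other nonempty $W_u$ meets a selected $W_x$ with $u\prec x$, so these also have total mass at most $\mu(W)$. This proves (\ref{E:vitali}).

By (\ref{E:vitali}), some $y\in W$ lies in at most two sets $W_x$. Start with $W=V$ and all $Y_x$ empty. Choose such a node $y$, add it to $Y_x$ for each $x$ with $y\in W_x$, and delete it from $W$. Recompute the sets $W_x$ and repeat until $W$ is empty. Each node is added to at most two sets $Y_x$.

Fix $x$ and $t$ with $Q_x(t)\setminus Y_x\ne\emptyset$, and consider the moment just before the first node of this set is deleted. At that moment $W$ contains the whole set. Moreover $t$ is not overloaded for $x$, since otherwise the node would be added to $Y_x$. Hence $\mu(Q_x(t)\setminus Y_x)\le T'\sigma_x(t)$ for all $t$. Multiply this by $2\alpha m_x^2t^{-2\alpha-1}$ and integrate over $t>0$. We obtain
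\[
\sum_{y\in Q_x\setminus Y_x}A_{xy}^2\le T'\cdot4^\alpha\sum_{u\in F}A_{xu}^2\le T',
\]
as required.
\qed
\end{proof}

The algorithm chooses the bans of all nodes at once by a linear program. For $x\in V$ let $Z_x$ be the polytope of vectors $(z_{xy})_{y\in Q_x}$ with entries in $[0,1]$ and
\[
\sum_{y\in Q_x}(1-z_{xy})A_{xy}^2\le T'.
\]
If $d(x,y)=0$, we require $z_{xy}=1$ and omit the term. The polytope contains the all-ones vector. Put $z_{xy}=0$ for $y\notin Q_x$, and let
\begin{equation}\label{E:lp}
\theta=\min\Bigl\{\max_{y\in V}\sum_{x\in V}z_{xy}\ :\ (z_{xy})_y\in Z_x\text{ for all }x\in V\Bigr\}.
\end{equation}

\begin{lemma}\label{L:near}
If $\theta>2\kappa K$, then an obstruction can be found in polynomial time.
\end{lemma}
\begin{proof}
For a probability vector $\pi$ on $V$, let $c_x(\pi)$ be the minimum of $\sum_y\pi_yz_{xy}$ over $Z_x$. By linear programming duality we can find $\pi$ with $\sum_xc_x(\pi)=\theta$. Put $\omega_x=c_x(\pi)/\theta$.

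If $F$ is sparse, then the indicator vector of each set $Y_x$ of Lemma~\ref{L:bans} lies in $Z_x$. So $\sum_{x\in F}c_x(\pi)\le\sum_{x\in F}\pi(Y_x)\le2$.

If $F$ is light, then every row of $A[F]$ has Euclidean length at most $8$. Consider the matrix on $F$ with entry $1$ for partners and $4^\alpha A_{xu}^2$ elsewhere. Its row sums are at most $65\cdot4^\alpha$, so Lemma~\ref{L:split} splits $F$ into $\kappa$ sparse sets. Hence $\omega(F)\le2\kappa/\theta\le1/K$.
\qed
\end{proof}

\subsection{Combining the Two Kinds of Pairs}

Algorithm~\ref{A:fixed} puts all requirements into one matrix and splits the links once. Square brackets around a condition denote its indicator, and a term with indicator $0$ is omitted.

\begin{algorithm}\caption{Scheduling with a fixed balance.}\label{A:fixed}
\begin{enumerate}
\item Input: a balance $m$ and an integer $K\ge1$.
\item Apply Lemma~\ref{L:far}. If it gives an obstruction, output it and stop. Otherwise it gives $p$.
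\item Solve (\ref{E:lp}). If $\theta>2\kappa K$, output the obstruction of Lemma~\ref{L:near} and stop. Otherwise take an optimal $z$, and say that $x$ \emph{bans} $y$ if $z_{xy}\ge1/2$.
\item Split $L$ by Lemma~\ref{L:split}, where for $v\ne w$
\[
M_{vw}=\sum_{x\in\{s_v,r_v\}}\ \sum_{y\in\{s_w,r_w\}}\Bigl(B_{xy}\frac{p_y}{p_x}+A_{xy}^2\,[\,y\in Q_x,\ x\text{ does not ban }y\,]+[\,y\text{ bans }x\,]\Bigr).
\]
\item Apply Lemma~\ref{L:sufficient} with $c=42\cdot3^\alpha$ to each class, and output all resulting slots.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{T:fixed}
In time polynomial in $K$ and the input length, Algorithm~\ref{A:fixed} outputs either an obstruction or a schedule with $O(K)$ slots that satisfy (\ref{E:margin}).
\end{theorem}
\begin{proof}
Suppose that step 4 is reached. Each node is banned by at most $2\theta\le4\kappa K$ nodes. For each $x$, the sum of $A_{xy}^2$ over the nodes $y\in Q_x$ that $x$ does not ban is at most $2T'$. So the row sums of $M$ are at most $2(T+2T'+4\kappa K)$, and step 4 gives $O(K)$ classes.

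Fix a class $S$ and restrict all matrices to $V(S)$. It remains to show that $\|A\|\le42\cdot3^\alpha$. Let $B'$ be $B$ with the entries inside each link set to zero. Let $C_{xy}=A_{xy}$ for $y\in Q_x$, and $C_{xy}=0$ otherwise. Since the row sums of $M[S]$ are less than $1$, the following hold.
\begin{enumerate}
\item No node of $V(S)$ bans another. In particular, nodes of different links are at positive distance, and $A$ is finite.
\item $\sum_yC_{xy}^2\le1$ for every $x$.
\item $B'p\le p$, so $\|B'\|\le1$.
\end{enumerate}
By (\ref{E:distant}) we have $A\le3^\alpha B'+C+C^T$.

Write $C=C_1+C_2$, where $C_1$ keeps the rows of the nodes $s_v$ and $C_2$ those of the nodes $r_v$. Let $x,u$ belong to different links, and let $y\in Q_x\cap Q_u$. Suppose that $d(x,y)\le d(u,y)$. Then $d(u,y)\ge d(x,u)/2$. Using also $d(x,y)^\alpha\le m_x^2$, we get
\[
C_{xy}C_{uy}=\frac{m_xm_u}{d(u,y)^\alpha}\cdot\frac{m_y^2}{d(x,y)^\alpha}\le2^\alpha A_{xu}C_{xy}^2 .
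\]
The other case is symmetric, so $C_{xy}C_{uy}\le2^\alpha A_{xu}(C_{xy}^2+C_{uy}^2)$ for every $y$. Summing over $y$ and using property 2 gives $C_iC_i^T\le I+2^{\alpha+1}A$ for $i=1,2$. Hence $\|C_i\|^2\le1+2^{\alpha+1}\|A\|$, and
\[
\|A\|\le3^\alpha+4\sqrt{1+2^{\alpha+1}\|A\|}\le3^\alpha+4+16\cdot2^\alpha+\|A\|/2 .
\]
As $\|A\|$ is finite, it follows that $\|A\|\le42\cdot3^\alpha$.
\qed
\end{proof}

\section{Scheduling with Power Control}

By Theorem~\ref{T:gap}, an obstruction may mean only that the balance is wrong. In that case it also indicates how to correct the balance. In a feasible set, the nodes at which $m$ is at most twice the right value form a light set. So if a short schedule exists, most of the weight of an obstruction lies on nodes at which $m$ is too large. Algorithm~\ref{A:main} lowers each $m_x$ according to the weight of $x$ and raises $m_{\bar x}$ by the same factor. We analyze it through the distance to an unknown solution, as in Papadimitriou's algorithm for 2-SAT~\cite{papadimitriou}.

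\begin{algorithm}\caption{Scheduling arbitrary sets of bidirectional links.}\label{A:main}
\begin{enumerate}
\item Input: an integer $K\ge1$. Set $m\leftarrow m^0$ and $h\leftarrow\lceil2Kn^2\log\Gamma\rceil$.
\item For $i=1,\dots,h$:
\begin{enumerate}
\item Run Algorithm~\ref{A:fixed} with $m$ and $4K$. If it gives a schedule, output it and stop.
\item Otherwise let $\omega^i$ be the obstruction. For each node $x$ of a free link, multiply $m_x$ by $2^{\omega^i_{\bar x}-\omega^i_x}$.
\end{enumerate}
\item Output the link weights $\lambda_v=\frac1h\sum_{i=1}^h(\omega^i_{s_v}+\omega^i_{r_v})$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{T:dichotomy}
In time polynomial in $K$ and the input length, Algorithm~\ref{A:main} outputs either a schedule with $O(K)$ slots that satisfy (\ref{E:margin}), or a probability vector $\lambda$ on $L$ with $\lambda(S)\le1/K$ for every feasible set $S$.
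\end{theorem}
\begin{proof}
The update preserves $m_xm_{\bar x}$, so $m$ remains a balance. It changes each $\log m_x$ by at most $1$, so the logarithms of all values stay polynomially bounded. The running time and the first alternative now follow from Theorem~\ref{T:fixed}.

Suppose that step 3 is reached, and let $S$ be feasible. Take $m^*$ from Lemma~\ref{L:necessary}. For the current balance and $x\in V(S)$, put $e_x=\log(m_x/m^*_x)$. Then $e_{\bar x}=-e_x$, and $e_x=0$ on tied links. Consider the potential
\[
\Psi=\sum_{v\in S}|e_{s_v}| .
\]
Initially $\Psi\le n^2\log\Gamma$.

Consider one iteration, with obstruction $\omega$, and let $F=\{x\in V(S):e_x\le1\}$ before the update. We have $A[F]\le4A^*[F]$, so $F$ is light and $\omega(F)\le1/(4K)$. There are two kinds of links in $S$.

\emph{Case 1.} Both nodes $x,\bar x$ are in $F$. Then $|e_x|$ increases by at most $\omega_x+\omega_{\bar x}$.

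\emph{Case 2.} One node $x$ has $e_x>1$. Then the link is free and $\bar x\in F$. Since $\omega_x\le1$, the value $e_x$ stays positive, so $|e_x|$ changes by exactly $\omega_{\bar x}-\omega_x$.

Thus the change of $\Psi$ is at most
\[
\omega(F)-\omega(V(S)\setminus F)=2\omega(F)-\omega(V(S))\le\frac1{2K}-\omega(V(S)).
\]
Summing over all iterations gives $0\le n^2\log\Gamma+h/(2K)-h\lambda(S)$. By the choice of $h$, we get $\lambda(S)\le1/K$.
\qed
\end{proof}

\begin{theorem}\label{T:main}
Fix $\alpha\ge1$. Consider tied or free bidirectional links in an arbitrary metric space, with one positive threshold per link and no upper limit on the powers. A schedule with $O(OPT_f)$ slots can be computed in deterministic polynomial time. In particular, PC-scheduling has a constant factor approximation, and $OPT=O(OPT_f)$.
\end{theorem}
\begin{proof}
Suppose that Algorithm~\ref{A:main} outputs weights $\lambda$ for some $K$. A fractional schedule with durations $t_S$ satisfies $1\le\sum_St_S\lambda(S)\le\sum_St_S/K$, so $OPT_f\ge K$. Now run the algorithm for $K=1,2,\dots$ until it outputs a schedule. This happens for some $K\le OPT_f+1\le2\,OPT_f\le2n$.
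\qed
\end{proof}

The factor obtained is at most an absolute constant times $48^\alpha$. If $\alpha$ is part of the input, exponential growth cannot be avoided, by the usual encoding of graphs as interference (cf.~\cite{ghww}). Given a graph on $n$ vertices, take one link of length $1$ and threshold $2$ for each vertex. Put the nodes of two links at distance $1$ if the vertices are adjacent and at distance $2$ otherwise, and let $\alpha=\lceil\log(4n)\rceil$. Independent sets are feasible with uniform power. Two adjacent links are infeasible, since the strongest of their four nodes causes affectance at least $2$ on the other link. So $OPT$ equals the chromatic number, which is NP-hard to approximate within $n^{1-\varepsilon}$ for every $\varepsilon>0$~\cite{zuckerman}. A factor $2^{o(\alpha)}$ would therefore imply $\mathrm P=\mathrm{NP}$.

\section{Weighted Capacity}

In the \emph{weighted capacity} problem each link $v$ has a weight $b_v>0$, and we seek a feasible set of maximum weight. We use the weights of Theorem~\ref{T:dichotomy} as separating hyperplanes in the relaxation method of~\cite{motzkin}.

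\begin{theorem}\label{T:capacity}
Under the assumptions of Theorem~\ref{T:main}, weighted capacity has a deterministic polynomial-time constant factor approximation.
\end{theorem}
\begin{proof}
Let $u^*$ be the indicator vector of an optimal set. One of the values $W=2^i\max_vb_v$, $0\le i\le\log n$, satisfies $W\le b^Tu^*\le2W$. We describe the procedure for this value. The algorithm tries all of them, abandons a run that meets an empty polytope or exceeds the bound on rounds proved below, and returns the best set found.

Let $k=2n$. We maintain $u\in[0,1]^n$ with $b^Tu\ge W$, starting from $u=\mathbf 1$. In each round, form the instance with $\lceil ku_v\rceil$ coinciding copies of each link $v$, and run Algorithm~\ref{A:main} on it with $K=2k$.

Suppose that it outputs a schedule. The copies have total weight at least $kW$ and occupy $O(k)$ slots, so some slot has weight $\Omega(W)$. No slot contains two copies of one link, so this slot is the required solution.

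Otherwise it outputs weights $\lambda$. Let $g_v$ be the largest $\lambda$-weight of a copy of $v$, or $0$ if $v$ has no copy. Every feasible $S\subseteq L$ has $g(S)\le1/(2k)$. In particular $g_v\le1/(2k)$ for all $v$, and $g^Tu^*\le1/(2k)$. On the other hand,
\[
1\le\sum_v(ku_v+1)g_v\le k\,g^Tu+1/4,
\]
so $g^Tu\ge3/(4k)$. Replace $u$ by its Euclidean projection $u'$ onto the polytope
\[
\{w\in[0,1]^n:\ b^Tw\ge W,\ g^Tw\le1/(2k)\},
\]
which contains $u^*$. Since $\|g\|\le\sqrt n/(2k)$, we have $\|u-u'\|\ge1/(2\sqrt n)$. Hence
\[
\|u'-u^*\|^2\le\|u-u^*\|^2-\|u-u'\|^2\le\|u-u^*\|^2-\frac1{4n}.
\]
Initially $\|u-u^*\|^2\le n$, so a schedule is found within $4n^2+1$ rounds.
\qed
\end{proof}

\section{Noise and Other Forms of the Constraint}\label{S:noise}

With ambient noise $N$, constraint (\ref{E:sinr}) becomes $a_S(x)+\beta_xl_x^\alpha N/P_{\bar x}\le1$. A set that is feasible with noise is feasible without it. Our slots satisfy (\ref{E:margin}), and multiplying all powers by a large common factor makes each noise term at most $1/2$ without changing any affectance. So Theorems~\ref{T:main} and~\ref{T:capacity} hold with any noise.

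In (\ref{E:sinr}) both nodes of an interfering link are counted. If they take turns, one may count only the larger of their two contributions. For tied links, the constraint of~\cite{tonoyan} counts, for each pair of links, the largest of the four affectances between their nodes. In both variants the total affectance on link $v$ is at most $a_S(s_v)+a_S(r_v)$, so by (\ref{E:margin}) our slots remain feasible, also with noise. Conversely, a set that is feasible in either variant has $a_S(x)\le2$ at every node, and Lemma~\ref{L:split} splits it into $O(1)$ sets that satisfy (\ref{E:sinr}). Theorems~\ref{T:main} and~\ref{T:capacity} therefore hold for both variants.

\begin{thebibliography}{99}

\bibitem{alonyuster} N. Alon, R. Yuster. The 123 theorem and its extensions. J. Combin. Theory Ser. A 72, 1995.

\bibitem{bjh} J. Bang-Jensen, M.M. Halld\'orsson. Vertex coloring edge-weighted digraphs. Inform. Process. Lett. 115, 2015.

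\bibitem{oblivious} A. Fangh\"anel, T. Kesselheim, H. R\"acke, B. V\"ocking. Oblivious interference scheduling. PODC 2009.

\bibitem{ghww} O. Goussevskaia, M.M. Halld\'orsson, R. Wattenhofer, E. Welzl. Capacity of arbitrary wireless networks. INFOCOM 2009.

\bibitem{halldorsson} M.M. Halld\'orsson. Wireless scheduling with power control. ACM Trans. Algorithms 9, 2012. arXiv:1010.3427.

\bibitem{hallmit} M.M. Halld\'orsson, P. Mitra. Wireless capacity with oblivious power in general metrics. SODA 2011. arXiv:1010.4249.

\bibitem{connectivity} M.M. Halld\'orsson, P. Mitra. Wireless connectivity and capacity. SODA 2012. arXiv:1110.0938.

\bibitem{graphs} M.M. Halld\'orsson, T. Tonoyan. How well can graphs represent wireless interference? STOC 2015. arXiv:1411.1263.

\bibitem{price} M.M. Halld\'orsson, T. Tonoyan. The price of local power control in wireless scheduling. FSTTCS 2015. arXiv:1502.05279.

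\bibitem{sketches} M.M. Halld\'orsson, T. Tonoyan. Effective wireless scheduling via hypergraph sketches. arXiv:1806.10964.

\bibitem{hallwat} M.M. Halld\'orsson, R. Wattenhofer. Wireless communication is in APX. ICALP 2009.

\bibitem{kesselheim} T. Kesselheim. A constant-factor approximation for wireless capacity maximization with power control in the SINR model. SODA 2011. arXiv:1007.1611.

\bibitem{flexible} T. Kesselheim. Approximation algorithms for wireless link scheduling with flexible data rates. ESA 2012. arXiv:1205.1331.

\bibitem{mw} T. Moscibroda, R. Wattenhofer. The complexity of connectivity in wireless networks. INFOCOM 2006.

\bibitem{motzkin} T.S. Motzkin, I.J. Schoenberg. The relaxation method for linear inequalities. Canad. J. Math. 6, 1954.

\bibitem{papadimitriou} C.H. Papadimitriou. On selecting a satisfying truth assignment. FOCS 1991.

\bibitem{tonoyan} T. Tonoyan. On wireless scheduling using the mean power assignment. arXiv:1010.5493, 2010.

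\bibitem{zander} J. Zander. Performance of optimum transmitter power control in cellular radio systems. IEEE Trans. Veh. Technol. 41, 1992.

\bibitem{zuckerman} D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. Theory of Computing 3, 2007.

\end{thebibliography}

\end{document}
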